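# Sharp Thresholds for the Value of Labeled and Unlabeled Data under Arbitrary Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

Label models infer a hidden binary label from noisy sources by treating the sources as conditionally independent. What is the cost of having no labels when this assumption fails in an arbitrary, unknown way? We answer in terms of one number, $r=S/(S+B)$, where $B$ is the inference bias of Chen et al. (2021) and $S$ is the summed information of the individual sources. No graphical model is assumed. For large $S$, the best advantage over guessing that unlimited labeled data can guarantee is $r$. If no source is worse than random, unlabeled data guarantee the same advantage if and only if $r\ge1/2$. In that range the minimax standing bias is exactly $B/(2(S+B))$, and a method-of-moments estimator attains it. Below the threshold the unlabeled guarantee is $(1-\sqrt{1-2r})/2$ down to $r=5/18$, and it is asymptotic to $4r^2$ as $r\to0$. Without the sign assumption we determine the entire minimax curve, up to a global flip. It is governed by inscribed polygons and is positive exactly when $r>4/\pi^2$. Finally, $\Theta(1/r)$ labels are necessary and sufficient to restore an advantage of order $r$, for any number of sources.

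## 1 Introduction

A practitioner with a fixed budget can buy a few labels, or can collect many unlabeled points and infer their labels from cheap sources such as heuristics, crowdworkers or language models. The second option rests on a model of how the sources err, and that model is almost always wrong. How wrong can it be before labels become necessary?

Chen et al. (2021) studied this choice for an Ising model in which each of $m$ sources depends on at most one other. With $d$ unmodeled dependencies, both data types pay an *inference bias* $B$. Their unlabeled estimator pays a further *standing bias* of $O(d/m)$, which a median correction removes. On real data, where they expected many small dependencies, a gap remained after the correction. They asked whether standing bias is inevitable, but their lower bound covers only their own estimator.

We answer this question for all estimators and all joint distributions of a binary label and binary sources, in the limit of large total signal. We keep their measure of misspecification, $B$, and compare it with the information $S$ that the sources carry individually. The ratio $r=S/(S+B)$ is, roughly, the fraction of the dependence among the sources that the label explains.

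Our first result reduces the problem to second moments (Theorem 1). We then solve the reduced problem. For sources no worse than random, there is a sharp threshold at $B=S$ (Theorem 2). When $B\le S$, unlabeled data guarantee error $B/(2(S+B))$. No number of labels improves this guarantee, although on particular distributions labels remove all of that error. When $B>S$, labels strictly improve the guarantee. If sources may be worse than random, a second threshold appears at $r=4/\pi^2$, below which unlabeled data guarantee nothing (Theorem 3).

We give two applications. One is a rule for choosing between the data types. The other is a combined estimator that comes within $1/n_L$ of the fully labeled guarantee using $n_L$ labels (Theorem 4).

## 2 Related Work

**Misspecification in label models.** Guarantees for the model of Dawid and Skene (1979) and its extensions typically assume known or sparse dependencies (Fu et al., 2020; Varma et al., 2019), or another specific error structure (Shah et al., 2021). Gao and Zhou (2013), Rühling Cachay et al. (2021) and Balasubramanian et al. (2026) analyze how particular label models fail under misspecification. We know of no earlier minimax result that constrains only the total amount of dependence.

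**Minimax aggregation.** Balsubramani and Freund (2015) solve the game between a predictor and an adversarial labeling, given bounds on each accuracy estimated from labels. An and Dasgupta (2024) analyze the log-loss version. We borrow the game and its clipped linear rules. Our learner has no accuracy estimates, so its set of candidate labelings is nonconvex. This is the source of the thresholds.

**Total correlation and spectral methods.** Ver Steeg and Galstyan (2014) choose latent variables that explain total correlation, and our entropy accounting follows theirs. Parisi et al. (2014) aggregate independent sources with a leading eigenvector. Meilă (2006) gives distribution-free spectral stability bounds for clustering. Our argument for $r>1/2$ is of that kind once Theorem 1 is in hand. We also use the eigenvalue shrinkage of Liberty (2013) and a cubic inequality of Choi et al. (1987).

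**Semi-supervised learning.** Castelli and Cover (1996) compare the data types in well-specified mixtures. Yang and Priebe (2011) study degradation under misspecification, and Copas and Eguchi (2005) bound missing-data bias under local misspecification. Here $B$ may grow linearly in $m$.

## 3 Background and Problem Setting

**Setup.** Let $P$ be any distribution of a label $Y\in\{\pm1\}$ and source outputs $\lambda\in\{\pm1\}^m$. The accuracies are $a_i=\mathbb E[Y\lambda_i]$, and the observable moments are $M=\mathbb E[\lambda\lambda^\top]$. Logarithms are natural, $h$ is binary entropy, and $x_\pm$ denotes the coordinatewise positive or negative part of $x$.

**Theoretical model.** Define
$$J(t)=\log2-h\Big(\frac{1-t}2\Big)=\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)}.$$
The series shows that $t^2/2\le J(t)\le t^2$, that $J(t)/t^2$ increases in $|t|$, and that $J(\sqrt t)$ is convex. The *signal* and the *inference bias* are
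$$S=\sum_iJ(a_i),\qquad B=\mathbb E\log\frac{P(\lambda\mid Y)}{\prod_i(1+a_i\lambda_iY)/2}.$$
Expanding the definition gives
$$T:=S+B=m\log2-H(\lambda\mid Y).\tag{1}$$
With balanced classes and symmetric errors, $S=\sum_iI(\lambda_i;Y)$ and $B$ is the total correlation of the sources given $Y$. In the model of Chen et al. (2021), $B$ is the sum of $I(\lambda_i;\lambda_j\mid Y)$ over the $d$ edges.

Fix $r\in(0,1)$, known to the learner. Let $\mathcal P(r)$ contain all $P$ with $S\ge rT$. Let $\mathcal P_+(r)$ contain those that also have $a_i\ge0$ for all $i$, as Chen et al. assume.

**Inference.** A *rule* $g:\{\pm1\}^m\to[-1,1]$ predicts $+1$ with probability $(1+g)/2$. Its *advantage* is $\mathbb E[Yg]$, so its error is $(1-\mathbb E[Yg])/2$. Let $\operatorname{clip}$ truncate to $[-1,1]$. Since $(2|f|-1)_+\le f^2$, every score $f$ satisfies
$$\mathbb E[Y\operatorname{clip}(2f)]\ge2\mathbb E[Yf]-\mathbb E[f^2].\tag{2}$$

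**Learning from unlabeled data.** Our estimators have a tolerance $\eta>0$ and use $n_U$ unlabeled points. Their guarantees assume
$$S\ge\eta^{-3},\qquad n_U\ge\eta^{-9}(m/S)^2.\tag{C}$$
If the accuracies are bounded away from zero, the required $n_U$ does not grow with $m$. A term $o(1)$ vanishes as $\eta\to0$, uniformly in $m$ and $P$.

Our lower bounds apply to every *label-free learner*, meaning any randomized procedure given the exact law of $\lambda$. All hard instances have balanced classes, symmetric errors, arbitrarily large $m$, and $S=\Theta(m)$.

**Evaluating the model.** A learner's *guarantee* is its worst-case advantage over the class, as $S\to\infty$. Its *standing bias* is its limiting error minus that of naive Bayes with the exact accuracies, which is the limit of the labeled approach. Appendix C treats cross-entropy.

## 4 Theoretical Results

Section 4.1 reduces the problem to second moments. Sections 4.2 and 4.3 solve it with and without the assumption $a_i\ge0$. Proofs are in Appendix D.

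### 4.1 Reduction Framework

Algorithm 1 projects the sources onto the leading eigenvectors of the empirical moment matrix and then reweights each source.

**Theorem 1.** *Let $P\in\mathcal P(r)$, let $\eta$ be small enough in terms of $r$, and assume (C). With probability at least $1-\eta$, Algorithm 1 returns a linear feature map $v(\lambda)\in\mathbb R^m$ and a matrix $K$ of rank at most $\lceil\eta^{-2}\rceil$ such that $x=\mathbb E[Yv]$ satisfies*
$$\mathbb E[vv^\top]\preceq K,\qquad\operatorname{tr}K=1,\qquad\|x\|^2\ge r-\sqrt\eta.$$
*If $P\in\mathcal P_+(r)$, then also $\|x_-\|\le\sqrt\eta$.*

Thus a label that explains a fraction $r$ of the dependence also explains a fraction $r$ of the second moment of a computable feature. Lemma 2 gives a converse, so the reduction loses nothing.

Standard estimators do not suffice. Take $m_1$ perfect sources and $m_2\ge4m_1$ others. Given a fair sign $Z$ independent of $Y$, let the latter be independent with mean $\delta Z$. Then $S=m_1\log2$ and $B\le m_2J(\delta)$.

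- The median of triplets assigns accuracy zero to every perfect source. Its advantage is zero however small $B/S$ is.
- If $m_2\delta^2=1.1m_1$ and $\delta$ is small, then $S/T>0.55$, yet the unweighted leading principal component is independent of $Y$.

### 4.2 Scaling of the Minimax Error

Let $\Gamma_1(w)=1/w$, and for $k\ge2$ let
$$\Gamma_k(w)=\frac1{kw}+\frac{(k-1)^2}{k(1-w)}.$$
Put $\Gamma=\min_{k\ge1}\Gamma_k$. The difference $\Gamma_{k+1}-\Gamma_k$ has the sign of $w-\frac1{k(k+1)}$. Hence index $1$ is active on $[\frac12,1]$, and index $k\ge2$ is active on $[\frac1{k(k+1)},\frac1{k(k-1)}]$. So $\Gamma$ is a continuous decreasing bijection from $(0,1]$ to $[1,\infty)$. Define $A_+(r)=\Gamma^{-1}(1/r)$, which gives
$$A_+(r)=\begin{cases}r,&r\ge1/2,\\ \tfrac12\big(1-\sqrt{1-2r}\big),&5/18\le r\le1/2,\end{cases}\qquad A_+(r)\sim4r^2\ \text{ as }r\to0.$$

**Theorem 2.**

*(a) Let $P\in\mathcal P_+(r)$ and assume (C). With probability at least $1-\eta$, Algorithm 2 attains advantage at least $A_+(r)-o(1)$ from unlabeled data.*

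*(b) Let $k$ be $1$ or even, and let $w\in(0,1)$ satisfy $\Gamma_k(w)<1/r$. There is a finite family in $\mathcal P_+(r)$ such that every label-free learner has expected advantage at most $w$ on some member. On every member, naive Bayes with the exact accuracies has error tending to zero as $m\to\infty$.*

*(c) For each $w\in(r,1)$ there is $P\in\mathcal P_+(r)$ on which every rule, including the Bayes rule, has advantage at most $w$.*

Parts (a) and (b) match whenever the active index is $1$ or even. This covers all $r\ge5/18$, that is $B\le2.6\,S$, and infinitely many intervals below. For these $r$, the minimax error and the minimax standing bias both equal $(1-A_+(r))/2$.

When the active index is odd and at least $3$, we do not know the exact value. Taking an even $k$ near $w^{-1/2}$ in (b) shows that both bounds are still asymptotic to $4r^2$.

### 4.3 Sources of unknown sign

On $\mathcal P(r)$, unlabeled data cannot distinguish $Y$ from $-Y$. We therefore ask for a high-probability bound on $|\mathbb E[Yg]|$. For integers $k\ge1$, define
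$$\Phi(1/k)=k^2\sin^2\frac\pi{2k},\qquad\Phi(w)=\min_{0\le\alpha\le\pi/(2k)}\Big[\frac{k\sin^2\alpha}w+\frac{\cos^2k\alpha}{1-kw}\Big]\quad\text{for }\tfrac1{k+1}<w<\tfrac1k.$$
By Lemma 4, $\Phi$ is strictly decreasing, and so $\Phi(0^+)=\pi^2/4$. Let $A_\pm(r)=\sup\{w:\Phi(w)>1/r\}$, with $\sup\emptyset=0$.

**Theorem 3.**

*(a) Let $0<w<A_\pm(r)$ and $P\in\mathcal P(r)$, and assume (C). An estimator using $2n_U$ unlabeled points attains $|\mathbb E[Yg]|\ge w-o(1)$ with probability $1-o(1)$.*

*(b) Let $A_\pm(r)<w\le1$. There is a finite family in $\mathcal P(r)$ such that every label-free learner, on some member, has $|\mathbb E[Yg]|\le w$ with probability at least $1/\lceil1/w\rceil$.*

Thus $A_\pm$ is the exact high-probability minimax advantage for every $r$.

- It equals $r$ on $[1/2,1)$ and $(3r+\sqrt{9r^2-4r})/4$ on $[4/9,1/2]$.
- It equals $1/k$ at $r=(k\sin\frac\pi{2k})^{-2}$, where the hardest instance is a regular $2k$-gon.
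- It is zero exactly when $r\le4/\pi^2$, and is asymptotic to $\sqrt{3(r-4/\pi^2)}$ just above.

The proof of (a) uses the sources only through Theorem 1. The same curve therefore gives the distribution-free accuracy of two-class clustering for any feature vector with $\|\mathbb E[Yv]\|^2\ge r\,\mathbb E\|v\|^2>0$.

## 5 Applications

### 5.1 Understanding the value of labeled data

Theorem 2(c) and Theorem 4 below show that the best guarantee with unlimited labels is $r$. The guarantees compare as follows.

| $r$ | $\ge1/2$ | $4/9$ | $4/\pi^2$ | $5/18$ | $\to0$ |
|---|---|---|---|---|---|
| Labeled | $r$ | $0.444$ | $0.405$ | $0.278$ | $r$ |
| Unlabeled, $a_i\ge0$ | $r$ | $0.333$ | $0.282$ | $0.167$ | $\sim4r^2$ |
| Unlabeled, up to a flip | $r$ | $0.333$ | $0$ | $0$ | $0$ |

If $B\le S$, labels do not improve the guarantee. On a particular distribution they can lower the error by as much as $B/(2(S+B))$, and by no more. When $S=\Theta(m)$ and $B=\Theta(d)$, this is $\Theta(d/m)$. A standing bias of that order is therefore unavoidable when only the amount of misspecification is known. Removing it requires structural knowledge, such as the sparsity used by the median correction.

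If $B>S$, labels strictly improve the guarantee. Indeed, Theorem 2(b) with $k=2$ caps the unlabeled guarantee at $(1-\sqrt{1-2r})/2<r$ for every $r<1/2$.

### 5.2 Combining labeled and unlabeled data

Learn $v$ from the unlabeled points. Let $\hat x$ be the average of $Yv(\lambda)$ over $n_L$ independent labeled points, and predict with $\operatorname{clip}(2\langle\hat x,v\rangle)$.

**Theorem 4.** *For $P\in\mathcal P(r)$ under (C), this rule has expected advantage at least*
$$r-\frac1{n_L}-o(1).$$
*Conversely, let $r\le1/16$ and $1\le n_L\le1/r$. Every learner given the law of $\lambda$ and $n_L$ labeled points has expected advantage at most $38\,r\,(n_Lr)^{1/3}$ on some $P\in\mathcal P_+(r)$.*

The number of labels needed for an advantage of order $r$ is thus $\Theta(1/r)=\Theta(1+B/S)$, independently of $m$. For example, at $r=3/8$ the unlabeled guarantee is $1/4$. Adding nine labels gives a better guarantee than adding any number of unlabeled points.

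## 6 Conclusion

Under arbitrary misspecification, unlabeled data give the same guarantee as labeled data exactly when the label explains at least half of the dependence among the sources. Pairwise moments attain that guarantee. Below the threshold, a number of labels independent of $m$ closes the gap.

These results are worst-case and asymptotic in $S$, and we have not optimized the exponents in (C). The lower bound $r$ is an assumption that unlabeled data cannot verify. The odd-index intervals of Theorem 2 remain open, as do exact constants for nonbinary sources.

# Supplementary Materials

## A Glossary

| Symbol | Used for |
|---|---|
| $S,\ B,\ T$ | Signal, inference bias, and their sum |
| $r$ | Assumed lower bound on $S/T$ |
| $M,\ \hat M$ | Population and empirical second moments of $\lambda$ |
| $v,\ K,\ x$ | Feature map, bound on its second moment, and $\mathbb E[Yv]$ |
| $\xi,\ c^*$ | $K^{-1/2}v$ (pseudoinverse) and $\mathbb E[Y\xi]$ |
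| $A_+,\ A_\pm$ | The advantage curves of Theorems 2 and 3 |

On the event of Theorem 1, we have $\mathbb E[\xi\xi^\top]\preceq I$, $\|c^*\|\le1$ and $x=K^{1/2}c^*$.

## B Additional Algorithmic Details

**Algorithm 1 (reweighted projection).**

1. Let $\Pi$ project onto the top $\ell=\lceil\eta^{-2}\rceil$ eigenvectors of $\hat M$, with $\Pi=I$ if $\ell\ge m$.
2. Set $q_i=\sqrt{(\Pi\hat M\Pi)_{ii}}\in[0,1]$ and $\hat T=\sum_iJ(q_i)$.
3. Let $\Omega$ be diagonal with $\Omega_{ii}=\sqrt{J(q_i)}/q_i$, read as $1/\sqrt2$ if $q_i=0$.
4. Set $K_0=\Omega\Pi(\hat M+\eta^3\hat TI)\Pi\Omega$. Return $K=K_0/\operatorname{tr}K_0$ and $v=\Omega\Pi\lambda/\sqrt{\operatorname{tr}K_0}$.

**Algorithm 2 (prediction).** Put $\varepsilon=\sqrt\eta$ and $\rho=r-3\varepsilon$.

1. Take an $\varepsilon$-net of the unit ball of the range of $K$.
2. Keep the points $c$ with $c^\top Kc\ge\rho$ and $\|(K^{1/2}c)_-\|\le2\varepsilon$. Scale each down so that $c^\top Kc=\rho$.
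3. Let $\bar c$ be the point of least norm in their convex hull (zero if none is kept). Return $\operatorname{clip}(2f)$ with $f=\langle\bar c,\xi\rangle$.

The net has size $\exp(O(\eta^{-2}\log(1/\eta)))$, independent of $m$.

**A spectral rule for $r>1/2$.** Here the net can be avoided. Let $(\kappa,e)$ be the top eigenpair of $K$, signed so that $\|e_+\|\ge\|e_-\|$, and use $f=\sqrt r\langle e,\xi\rangle$.

To verify this, put $t=\langle e,c^*\rangle$. For small $\eta$ we have $\kappa\ge\|x\|^2\ge\rho>1/2$, and
$$\rho\le\|x\|^2\le\kappa t^2+(1-\kappa)(1-t^2)\le\max(t^2,1/2).$$
So $t^2\ge\rho$, and $\langle e,x\rangle^2/\|x\|^2\ge\rho^2/(\rho^2+(1-\rho)^2)\ge\rho$. If $t$ were negative, then $\sqrt\rho\|x\|\le\|e_-\|\|x\|+\|x_-\|$. This would force $\|e_-\|^2>1/2$, contrary to the choice of sign. Hence $t\ge\sqrt\rho$, and (2) gives advantage $r-o(1)$.

## C Additional Theoretical Results

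**Proposition 1 (cross-entropy).** *For $r\ge1/2$, the minimax cross-entropy over $\mathcal P_+(r)$ tends to $h((1-\sqrt r)/2)$ as $S\to\infty$, with or without labels.*

*Proof.* By the proof of Theorem 2(a), $\tilde f=f/\|\bar c\|$ has $\mathbb E\tilde f^2\le1$ and $\mathbb E[Y\tilde f]\ge\sqrt r-o(1)$. Predict with log-odds $2\theta\tilde f$, where $\tanh\theta=\sqrt r$. Since $\log\cosh\sqrt t$ is concave and increasing, the loss is
$$\mathbb E\log(2\cosh\theta\tilde f)-\theta\,\mathbb E[Y\tilde f]\le\log(2\cosh\theta)-\theta\sqrt r+o(1)=h\big(\tfrac{1-\sqrt r}2\big)+o(1).$$
Conversely, apply Lemma 2 with constants $v=1$ and $y=\sqrt{r'}$, where $r'>r$. Then $H(Y\mid\lambda)\ge h((1-\sqrt{r'})/2)$. Let $r'\downarrow r$. ∎

For abstaining or class-asymmetric sources we obtain the right order, for every $m$.

**Proposition 2 (general alphabets).** *Let $Y$ be balanced and let the sources take values in arbitrary finite sets. Put $S=\sum_iI(\lambda_i;Y)$ and $B=\sum_iH(\lambda_i\mid Y)-H(\lambda\mid Y)$. Let $Y'$ maximize $\sum_iI(\lambda_i;Y')$ over balanced randomized labelings of $\lambda$. Up to a global flip,*
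$$\Pr(Y'\ne Y)\le\frac{B+\log2}{S+B+\log2}.$$

*Proof.* Let $\rho=|\mathbb E[YY']|$. The inequality of Bonami (1970), in the equivalent form of Nair (2014), states that $I(X;Y)+I(X;Y')\le(1+\rho)I(X;Y,Y')$ for every $X$. Resampling from $P(Y\mid\lambda)$ is a feasible labeling, so the maximum is at least $S$. Also,
$$\sum_iI(\lambda_i;Y'\mid Y)\le B+H(\lambda\mid Y)-H(\lambda\mid Y,Y')\le B+\log2.$$
Summing Bonami's inequality over $X=\lambda_i$ gives $2S\le(1+\rho)(S+B+\log2)$. ∎

## D Proofs

### D.1 Proof of Theorem 1

Write $\Delta=\|\hat M-M\|_{\rm op}$, $\mu=\|M\|_{\rm op}$ and $\eta'=\eta\log(1/\eta)$. Since $\mathbb E\|\hat M-M\|_F^2\le m^2/n_U$, Markov's inequality gives $\Delta\le\eta^4S$ with probability at least $1-\eta$. Condition on such a sample. Since $aa^\top\preceq M$, we have $S\le\|a\|^2\le\mu$. We will use the bound $\sum_i|G_{ii}|\le\operatorname{rank}(G)\|G\|_{\rm op}$, valid for any square matrix $G$.

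**Entropy bound.** Let $z=\Pi\lambda$. In an orthonormal basis of the range of $\Pi$, round each coordinate of $z$ to the nearest multiple of $\eta^4\sqrt{\mu/\ell}$. The result $\tilde z$ satisfies $\|\tilde z-z\|\le\eta^4\sqrt\mu$. It is described by at most $\ell$ integers, each of mean absolute value $O(\eta^{-5})$. Hence $H(\tilde z)=O(\ell\log(1/\eta))=O(\eta'T)$.

Put $d_i=(\mathbb E[\mathbb E[\lambda_i\mid\tilde z]^2])^{1/2}$. Convexity of $J(\sqrt t)$, subadditivity of entropy and (1) give
$$\sum_iJ(d_i)\le m\log2-\sum_iH(\lambda_i\mid\tilde z)\le m\log2-H(\lambda)+H(\tilde z)\le T+O(\eta'T).\tag{3}$$
In particular, $\|d\|^2\le3T$.

**Upper bound on $\hat T$.** Let $G=\Pi\hat M\Pi-2\mathbb E[\lambda\tilde z^\top]+\mathbb E[\tilde z\tilde z^\top]$. Expanding $\mathbb E(\mathbb E[\lambda_i\mid\tilde z]-\tilde z_i)^2\ge0$ shows that $G_{ii}\ge q_i^2-d_i^2$. Also $G=G\Pi$, so $G$ has rank at most $\ell$.

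With $z$ in place of $\tilde z$, the matrix $G$ would equal $2(\hat M-M)\Pi+\Pi(M-\hat M)\Pi$. Rounding changes it by at most $5\eta^4\mu$ in norm. So $\|G\|_{\rm op}\le8\eta^4\mu$, and
$$\sum_i(q_i-d_i)_+^2\le\sum_i(q_i^2-d_i^2)_+\le16\eta^2\mu.$$
Now $\|q\|^2$ is the sum of the top $\ell$ eigenvalues of $\hat M$. Therefore $\mu-\Delta\le\|q\|^2\le3T+16\eta^2\mu$. It follows that $\mu$ and $\|q\|^2$ are at most $4T$, and that every discarded eigenvalue is at most $4\eta^2T$. Apply Lemma 1 to $q$ and $\min(q,d)$, and then use (3). This yields $\hat T\le T+O(\eta'T)$.

**Lower bound on the signal.** From $aa^\top\preceq M$ we get $\|a-\Pi a\|^2\le4\eta^2T+\Delta$ and $(\Pi a)_i^2\le(\Pi M\Pi)_{ii}$. Let $b_i$ be $(\Pi a)_i$ truncated to $[-q_i,q_i]$. Then
$$\|b-\Pi a\|^2\le\sum_i|(\Pi(M-\hat M)\Pi)_{ii}|\le\ell\Delta,$$
so $\|a-b\|=O(\eta\sqrt T)$. Monotonicity of $J(t)/t^2$ and Lemma 1 give
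$$\|\Omega\Pi a\|^2\ge\sum_i\Omega_{ii}^2b_i^2\ge\sum_iJ(b_i)\ge S-O(\eta'T).$$

For small $\eta$ we also have $\hat T\ge\sum_iJ(b_i)\ge S/2$. Hence $\Delta\le\eta^3\hat T$, which gives $\mathbb E[vv^\top]\preceq K$. Since $\hat T\le\operatorname{tr}K_0\le(1+2\eta)\hat T$, we obtain $\|x\|^2\ge r-O(\eta')$. Finally, if $a\ge0$, then $\|x_-\|\le\|a-\Pi a\|/\sqrt{\hat T}=O(\eta/\sqrt r)$. Both error terms are below $\sqrt\eta$ for small $\eta$. ∎

### D.2 Proof of Theorem 2

**(a)** On the event of Theorem 1, Algorithm 2 keeps the net point nearest to $c^*$. After scaling, any two kept points satisfy $c^\top Kc'\ge-4\varepsilon\sqrt\rho$. Lemma 3 with $\delta=4\varepsilon/\sqrt\rho$ gives $w:=\|\bar c\|^2\ge A_+(r)-o(1)$.

Every point of the hull has inner product at least $w$ with $\bar c$, and so does every kept point before scaling. Thus $\mathbb E[Yf]=\langle\bar c,c^*\rangle\ge w-\varepsilon$, while $\mathbb Ef^2\le w$. By (2), the advantage is at least $w-2\varepsilon$.

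**(b)** Let $k$ be even and $\theta\in[0,1]$. With probability $w$ let $Z=*$. Otherwise let $Z=b$ be uniform among vectors in $\{\pm1\}^k$ with zero sum. For $j\le k$, set
$$y_j(*)=1,\quad y_j(b)=b_j,\qquad v(*)=\frac{\mathbf 1}{kw},\quad v(b)=\frac{\theta(k-1)}{k(1-w)}\,b.$$
Since $\mathbb E[b_ib_j]=-1/(k-1)$ for $i\ne j$,
$$\mathbb E[y_jv]=\frac{1-\theta}k\mathbf 1+\theta e_j\ge0,\qquad\mathbb E\|v\|^2=\frac1{kw}+\frac{\theta^2(k-1)^2}{k(1-w)}.$$
The ratio $\|\mathbb E[y_jv]\|^2/\mathbb E\|v\|^2$ equals $1/\Gamma_k(w)$ at $\theta=1$ and $1/\Gamma_1(w)$ at $\theta=0$. For an even index take $\theta=1$. For index $1$ take $k=2$ and a small $\theta>0$. In both cases the ratio exceeds $r$.

Lemma 2 now gives $P_1,\dots,P_k\in\mathcal P_+(r)$ with a common law of $\lambda$. The average of the $y_j$ is $\mathbf 1\{Z=*\}$, so every rule has average advantage at most $w$ over this family.

Under $P_j$, naive Bayes gives all source groups other than $j$ a common nonnegative weight, and gives group $j$ a larger one. Because $b$ sums to zero, its score divided by $m$ converges to a nonzero number of sign $\sigma y_j(Z)=Y$. Its error therefore tends to zero.

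**(c)** Take $k=2$ and $\theta=0$. Given $Z\ne*$, the label is a fair sign independent of $\lambda$. ∎

### D.3 Proof of Theorem 3

**(a)** Here $r>4/\pi^2$, so $\rho=r-\sqrt\eta$ exceeds $1/3$ for small $\eta$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $K$, and let $\xi_l$ be the corresponding coordinates of $\xi$. Note that $\kappa_3\le1/3$. Define the planar feature
$$v'=\frac{\big(\sqrt{\kappa_1-\kappa_3}\,\xi_1,\ \sqrt{\kappa_2-\kappa_3}\,\xi_2\big)}{\sqrt{\rho-\kappa_3}}.$$
Since $\rho\le\sum_l\kappa_l(c_l^*)^2\le\kappa_3+\sum_{l\le2}(\kappa_l-\kappa_3)(c_l^*)^2$, we have
$$\|\mathbb E[Yv']\|\ge1,\qquad\mathbb E\|v'\|^2\le\frac{1-3\kappa_3}{\rho-\kappa_3}\le\frac1\rho.$$

Fix $\zeta\in(0,1/6)$ with $1/(r(1-6\zeta)^2)<\Phi(w)$. If $\|v'\|\le1/\zeta$, let $Z$ be $v'$ rounded toward zero to the grid $\zeta\mathbb Z^2$. Otherwise let $Z=0$. Then $\|Z\|\le\|v'\|$ and $\mathbb E\|Z-v'\|\le\sqrt2\zeta+\zeta/\rho\le5\zeta$.

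The variable $Z$ takes values in a fixed finite set. So the second batch of points gives an empirical law within $o(1)$ of the law of $Z$ in total variation, with probability $1-o(1)$. Put $y(Z)=\mathbb E[Y\mid Z]$ and $\tilde v=Z/(1-6\zeta)$. Under the empirical law, $\|\hat{\mathbb E}[y\tilde v]\|\ge1$ and $\hat{\mathbb E}\|\tilde v\|^2<\Phi(w)$. From that law alone, Lemma 5 constructs a rule with $|\hat{\mathbb E}[yg]|\ge w$. Hence $|\mathbb E[Yg]|\ge w-o(1)$.

**(b)** Strict monotonicity gives $\Phi(w)<1/r$. Take the optimal configuration $(\alpha_j,p_j)_{j\le N}$ of Lemma 4, with $N=\lceil1/w\rceil$. Place points $\gamma_0,\dots,\gamma_N=-\gamma_0$ on the unit circle at successive angles $2\alpha_j$. Let $Z=j$ with probability $p_j$, and set
$$v(j)=\frac{\gamma_j-\gamma_{j-1}}{2p_j},\qquad y_i(j)=\begin{cases}+1,&j\le i,\\-1,&j>i.\end{cases}$$
Then $\mathbb E\|v\|^2=\Phi(w)$ and $\mathbb E[y_iv]=\gamma_i$, so Lemma 2 applies.

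For any rule, the advantages under $P_0,\dots,P_N$ pass from some value to its negative in steps of size at most $2w$. One of those with $1\le i\le N$ therefore has absolute value at most $w$. The learner's output has the same law under each $P_i$, so for some fixed $i$ this happens with probability at least $1/N$. ∎

### D.4 Proof of Theorem 4

On the event of Theorem 1, let $f=\langle\hat x,v\rangle$ and average over the labeled sample. Then $\mathbb E[Yf]=\|x\|^2$ and $\mathbb Ef^2\le\mathbb E\|\hat x\|^2\le\|x\|^2+1/n_L$. Apply (2). The failure event costs $O(\eta)$.

For the converse, put $u=(n_Lr)^{-1/3}\ge1$ and choose an even $k\in[u,3u]$. Take the instance of Theorem 2(b) with $\theta=1$ and $w=k^{-2}$, for which $\Gamma_k(w)<2k$. Let it be active with probability $q=2kr\le6r^{2/3}\le1$, and otherwise set $v=0$ and $y_j=0$. The ratio in Lemma 2 becomes $q/\Gamma_k(w)>r$.

If no labeled point is active, the data carry no information about $j$, and the advantage averaged over $j$ is at most $qw$. Some labeled point is active with probability at most $n_Lq$, and the advantage is always at most $q$. The total is at most $qw+n_Lq^2\le38r/u$. ∎

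## E Auxiliary Lemmas

**Lemma 1 (continuity).** *Let $b,b'\in[-1,1]^m$ satisfy $\|b\|^2\le\Lambda$ and $\|b-b'\|\le\delta\sqrt\Lambda$, with $\delta\le1$. Then $\sum_iJ(b_i)-\sum_iJ(b_i')\le\Lambda h(\delta/2)$.*

*Proof.* For $b_i\neq0$, put $t_i=\min(1,|b_i-b_i'|/|b_i|)$. Comparing the series term by term,
$$J(b_i)-J(b_i')\le J(b_i)-J((1-t_i)b_i)\le b_i^2\big(J(1)-J(1-t_i)\big)=b_i^2h(t_i/2).$$
Now use concavity of $h$, together with $h(0)=0$ and $\sum_ib_i^2t_i\le\|b\|\|b-b'\|\le\delta\Lambda$. ∎

**Lemma 2 (realization).** *Let $Z$ take finitely many values and let $v(Z)\in\mathbb R^k$. Let finitely many functions $y_j(Z)\in[-1,1]$ satisfy $\|\mathbb E[y_jv]\|^2>r\,\mathbb E\|v\|^2$. For every $L$ there are $P_j\in\mathcal P(r)$ with $m=kL$, $S=\Theta(m)$ and a common law of $\lambda$. Their accuracies are a positive multiple of the coordinates of $\mathbb E[y_jv]$. For every rule $g$ there is $\bar g(Z)\in[-1,1]$ such that the advantage under each $P_j$ is $\mathbb E[y_j\bar g]$.*

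*Proof.* Draw $Z$ and an independent fair sign $\sigma$. Given these, draw the label and all sources independently. The label has mean $\sigma y_j(Z)$, and the $L$ sources of group $l$ have mean $\delta\sigma v_l(Z)$. Then $S\ge L\delta^2\|\mathbb E[y_jv]\|^2/2$. By (1),
$$T\le m\log2-H(\lambda\mid Z,\sigma)=L\sum_l\mathbb EJ(\delta v_l)=(1+O(\delta^2))\,L\delta^2\,\mathbb E\|v\|^2/2.$$
A small $\delta>0$, independent of $L$, gives $S\ge rT$. Take $\bar g=\mathbb E[\sigma g\mid Z]$. ∎

**Lemma 3 (nonnegative candidates).** *Let $K\succeq0$ have trace one, and let $0\le\delta<\rho$. Let $\mathcal C$ be a finite nonempty subset of the unit ball with $c^\top Kc=\rho$ and $c^\top Kc'\ge-\delta\rho$ for all $c,c'\in\mathcal C$. The least-norm point $\bar c$ of its convex hull satisfies $\|\bar c\|^2\ge A_+(\rho-\delta)$.*

*Proof.* Let $w=\|\bar c\|^2$. We may assume $w<1$. Write $\bar c=\mathbb Ec$ for a random $c\in\mathcal C$. By optimality, $\langle\bar c,c\rangle=w$ almost surely. Define the unit vector $u=K^{1/2}c/\sqrt\rho$, and put
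$$p=\|\mathbb Eu\|^2,\qquad\Sigma=\mathbb E[uu^\top],\qquad C=\operatorname{Cov}(u).$$
We use twice that $\operatorname{tr}\sqrt{AGA^\top}\le\|A\|_F\sqrt{\operatorname{tr}G}$ for $G\succeq0$.

*Consequences of nonnegativity.* Let $t=\langle u,u'\rangle$ for an independent copy $u'$. Then $\mathbb Et=p$, $\mathbb Et^2=\operatorname{tr}\Sigma^2$ and $(t+\delta)(1-t)\ge0$. Hence $\operatorname{tr}\Sigma^2\le(1-\delta)p+\delta$, and
$$\operatorname{tr}C=1-p,\qquad\operatorname{tr}C^2\le\operatorname{tr}\Sigma^2-p^2\le(p+\delta)(1-p).$$
Also $\operatorname{tr}\sqrt\Sigma\le\rho^{-1/2}$, and Hölder's inequality gives $1=(\operatorname{tr}\Sigma)^3\le(\operatorname{tr}\sqrt\Sigma)^2\operatorname{tr}\Sigma^2$. So $\operatorname{tr}\Sigma^2\ge\rho$ and $p\ge\rho-\delta$. In particular, $w>0$.

*Splitting the trace.* Let $Q$ project onto $\bar c^\perp$. Then $1=\operatorname{tr}K=\rho p/w+\|K^{1/2}Q\|_F^2$. The vector $c-\bar c$ lies in the range of $Q$ and has second moment at most $1-w$. Thus $\rho(\operatorname{tr}\sqrt C)^2\le\|K^{1/2}Q\|_F^2(1-w)$.

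Set $p'=(p+\delta)/(1+\delta)$ and $C'=C/(1+\delta)$. Since $p'\le p\rho/(\rho-\delta)$,
$$\frac1{\rho-\delta}\ge\frac{p'}w+\frac{(\operatorname{tr}\sqrt{C'})^2}{1-w},\qquad\operatorname{tr}C'=1-p',\qquad\operatorname{tr}C'^2\le p'(1-p').\tag{4}$$

*A power-sum inequality.* Let $\pi_n$ be the $n$th power sum of finitely many nonnegative numbers. For each integer $k\ge1$ (Choi et al., 1987),
$$\pi_1^3-(2k-1)\pi_1\pi_2+k(k-1)\pi_3\ge0.$$
To see this, minimize over $\pi_1=1$ and take a minimizer of smallest support. With the sum of two entries fixed, the form is affine in their product, so the nonzero entries must be equal. At $N$ ones the form equals $N(N-k)(N-k+1)\ge0$.

Choose $k$ with $p'\in[\frac1{k+1},\frac1k]$, and apply the inequality to the eigenvalues of $\sqrt{C'}$. Since $\pi_3/\pi_1\le\pi_4/\pi_2\le p'$,
$$(\operatorname{tr}\sqrt{C'})^2\ge(2k-1)(1-p')-k(k-1)p'.$$
This also holds when $C'=0$, as then $p'=k=1$. Substituting into (4) gives a lower bound that is affine in $p'$. It equals $\Gamma_k(w)$ at $p'=1/k$ and $\Gamma_{k+1}(w)$ at $p'=1/(k+1)$. Hence $\Gamma(w)\le1/(\rho-\delta)$. ∎

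A *$w$-configuration* is a finite list of pieces $(\alpha_j,p_j)$. The angles $\alpha_j\ge0$ sum to $\pi/2$, and the masses $0<p_j\le w$ sum to at most one. Its *energy* is $\sum_j\sin^2\alpha_j/p_j$.

**Lemma 4 (optimal polygons).** *The least energy of a $w$-configuration is $\Phi(w)$. It is attained with $\lceil1/w\rceil$ pieces of total mass one. Moreover, $\Phi$ is strictly decreasing and $\Phi(w)\le1/w$.*

*Proof.* Consider two pieces with total angle $\alpha\le\pi/2$ and masses $p_1,p_2$, and put $p=p_1+p_2$. Their least energy over splits of the angle is the smaller eigenvalue of $n_1n_1^\top/p_1+n_2n_2^\top/p_2$, for unit vectors $n_1,n_2$ at angle $\alpha$. This eigenvalue is
$$\frac{2\sin^2\alpha}{p+\sqrt{p^2-4p_1p_2\sin^2\alpha}}.$$
For fixed $p$ it increases with $p_1p_2$, strictly if $\alpha>0$. At $p_1p_2=0$ it is the energy of the merged piece.

Given a configuration, add pieces of angle zero until the total mass is one. While two masses are below $w$, merge them if $p\le w$, and otherwise replace them by $w$ and $p-w$. After re-splitting the angle, the energy has not increased. We end with $k=\lfloor1/w\rfloor$ masses equal to $w$ and, if $kw<1$, one mass $1-kw$.

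Equalizing the angles of two equal masses does not increase the energy, because $\sin^2\beta+\sin^2(\alpha-\beta)=1-\cos\alpha\cos(\alpha-2\beta)$. So a minimizer with least $\sum_j\alpha_j^2$ has $k$ equal angles. This gives the formula for $\Phi$.

The least energy is clearly nonincreasing in $w$. If $kw<1$, moving a little mass from the light piece to a heavy one strictly lowers it. Such $w$ are dense, so $\Phi$ is strictly decreasing. The single piece $(\pi/2,w)$ gives $\Phi(w)\le1/w$. ∎

**Lemma 5 (planar prediction).** *Let $Z$ take finitely many values, and let $v(Z)\in\mathbb R^2$ satisfy $\mathbb E\|v\|^2<\Phi(w)$. There is $g(Z)\in[-1,1]$ such that $|\mathbb E[yg]|\ge w$ for every $y(Z)\in[-1,1]$ with $\|\mathbb E[yv]\|\ge1$.*

*Proof.* Let $D=\{\mathbb E[yv]:|y|\le1\}$, a centrally symmetric convex polygon. We may assume that it has a point of norm at least one.

*A sufficient condition.* Suppose a unit vector $u$ and numbers $b,\tau>0$ satisfy
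$$|\langle u,x\rangle|\ge b\ \text{ for all }x\in D\text{ with }\|x\|\ge1,\qquad\mathbb E(|\langle u,v\rangle|-\tau)_+\le b-\tau w.\tag{5}$$
Then $g=\operatorname{clip}(\langle u,v\rangle/\tau)$ works, because $\tau|\mathbb E[yg]|\ge b-\mathbb E(|\langle u,v\rangle|-\tau)_+$. Suppose for contradiction that (5) never holds.

For $\tau=1/(2w)$ and every unit $u$, the bound $\Phi(w)\le1/w$ gives
$$\mathbb E(|\langle u,v\rangle|-\tau)_+\le\frac{\mathbb E\|v\|^2}{4\tau}<1-\tau w.\tag{6}$$
If $D$ were a segment, (5) would hold with $b=1$. So the origin is interior to $D$.

*Cutting the boundary.* Flipping the sign of $v$ on an atom affects neither $D$ nor (5). We may therefore represent $v$ as a step function on $[0,1)$ whose direction is nondecreasing in $[0,\pi)$. Put $\gamma(t)=\int_0^tv-\int_t^1v$, and extend by $v(t+1)=-v(t)$ and $\gamma(t+1)=-\gamma(t)$. Then $\gamma'=2v$, and $\gamma$ traverses the boundary of $D$ counterclockwise.

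Call a maximal interval on which $\|\gamma\|<1$ a *gap*. Choose $t_0<\dots<t_N=t_0+1$ with $\|\gamma(t_j)\|\ge1$, such that each $I_j=(t_{j-1},t_j)$ is a gap or has length at most $w$. Let $2\alpha_j$ be the polar angle swept on $I_j$, so that $\sum_j\alpha_j=\pi/2$. Let $u_j$ be the unit bisector of this angle, rotated counterclockwise by $\pi/2$. Then
$$\int_{I_j}\langle u_j,v\rangle=\tfrac12\big(\|\gamma(t_{j-1})\|+\|\gamma(t_j)\|\big)\sin\alpha_j\ge\sin\alpha_j.\tag{7}$$
We claim that for every $j$ and every $\tau>0$,
$$\mathbb E(|\langle u_j,v\rangle|-\tau)_+\ge\sin\alpha_j-\tau w.\tag{8}$$
For a short interval this follows from (7). For a gap, the open double cone swept by $\pm\gamma$ meets $D$ only inside the open unit disk. So the first half of (5) holds with $u=u_j$ and $b=\sin\alpha_j$, and the second half must fail. Comparing (8) with (6) also shows that every $\alpha_j<\pi/2$.

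*Combining the constraints.* Take $s>0$ and $\sigma_j\in[s,s\sec\alpha_j]$. Apply Lemma 6 to $z=v(t)$ for $t\in I_i$, and integrate over $t$. Use (7) on the left and (8), with $\tau=(\sigma_j+s)/2$, on the right. This gives
$$\mathbb E\|v\|^2\ge\sum_j\big[2\sigma_j\sin\alpha_j-w(\sigma_j^2-s^2)\big]-s^2.\tag{9}$$

Set $\sigma_j=s$ whenever $\alpha_j=0$, and drop those indices. To choose the rest, minimize $\sum_j\sin^2\alpha_j/p_j$ over $p_j>0$ subject to
$$\sum_j\big[p_j+(p_j-w)_+\tan^2\alpha_j\big]\le1.\tag{10}$$
This convex program has a minimizer, at which (10) is tight with a Lagrange multiplier $s^2>0$. Put $\sigma_j=\sin\alpha_j/p_j$. Stationarity says that $\sigma_j=s$ if $p_j<w$, that $\sigma_j=s\sec\alpha_j$ if $p_j>w$, and that $\sigma_j$ lies between these values if $p_j=w$. In every case,
$$(\sigma_j^2-s^2)(p_j-w)=s^2(p_j-w)_+\tan^2\alpha_j.$$
Substituting into (9) and using equality in (10) yields $\mathbb E\|v\|^2\ge\sum_j\sin^2\alpha_j/p_j$.

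*Removing heavy pieces.* For a piece $(\alpha,p)$ with $p>w$, define $\beta\in(0,\alpha)$ by $\sin\beta=(w/p)\sin\alpha$, and put $q=(p-w)\sec^2\alpha$. Concavity of sine gives $(\alpha-\beta)\cos\alpha\le\sin\alpha-\sin\beta$. Hence
$$\frac{\sin^2\beta}w+\frac{(\alpha-\beta)^2}q\le\frac{\sin^2\alpha}p.$$
Replace the piece by $(\beta,w)$ together with $n$ copies of $((\alpha-\beta)/n,\,q/n)$, where $q/n\le w$. The energy does not increase, since $\sin t\le t$. The new mass is $w+q=p+(p-w)\tan^2\alpha$, which (10) allows. We obtain a $w$-configuration of energy at most $\mathbb E\|v\|^2<\Phi(w)$, contradicting Lemma 4.

So (5) holds for the direction $u_j$ of some gap, and $g$ is found by checking the finitely many gaps. ∎

**Lemma 6 (pointwise inequality).** *Let $\pm u_1,\dots,\pm u_N$ be the midpoints of arcs that tile the unit circle, with half-lengths $\alpha_j<\pi/2$. Let $s>0$ and $s\le\sigma_j\le s\sec\alpha_j$. For all $i$ and all $z\in\mathbb R^2$,*
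$$\|z-su_i\|^2\ge\sum_j2(\sigma_j-s)\Big(|\langle z,u_j\rangle|-\frac{\sigma_j+s}2\Big)_+.$$

*Proof.* Scale so that $s=1$, and put $\tau_j=\sigma_j-1$. The right side is the maximum of $\sum_{j\in\mathcal J}[2\tau_j\langle z,u_j'\rangle-(\sigma_j^2-1)]$ over signs $u_j'=\pm u_j$ and sets $\mathcal J$ of indices with $\alpha_j>0$. After minimizing over $z$, it suffices to show that
$$\Big\|u_i+\sum_{j\in\mathcal J}\tau_ju_j'\Big\|^2\le1+\sum_{j\in\mathcal J}(\sigma_j^2-1).$$
We induct on $|\mathcal J|$. The empty case is an equality. Since $\sigma_j^2-1=2\tau_j+\tau_j^2$, it is enough to find $j\in\mathcal J$ with
$$\langle u_i,u_j'\rangle+\sum_{l\in\mathcal J\setminus\{j\}}\tau_l\langle u_l',u_j'\rangle\le1.\tag{11}$$
This is clear if $|\mathcal J|=1$.

Otherwise, divide the vectors $u_l'\ne u_i$ according to the side of $u_i$ on which they lie, assigning $-u_i$ to either side. Let $A\ge A'$ be the totals of $\alpha_l$ on the two sides. On the side with total $A$, let $u_j'$ be farthest from $u_i$, at angle $\varphi\le\pi$. The arc from $u_i$ to $u_j'$ contains half of each of their arcs and the whole arc of every other vector on that side. Therefore
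$$\varphi\ge\alpha_i+2A-\alpha_j\ge\alpha_i+A+A'-\alpha_j\ge\sum_{l\in\mathcal J\setminus\{j\}}\alpha_l.$$
For $l\ne j$, the angle between $u_l'$ and $u_j'$ is at least $\alpha_l$. Hence $\tau_l\langle u_l',u_j'\rangle\le(\sec\alpha_l-1)\cos\alpha_l=1-\cos\alpha_l$. The function $1-\cos$ is superadditive on $[0,\pi/2]$ and increasing on $[0,\pi]$. So the sum in (11) is at most $1-\cos\varphi=1-\langle u_i,u_j'\rangle$, as required. ∎
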